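# Continuification control of finite swarms under limited sensing and bounded speed: the exact robustness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the agents of a large swarm must be to hold a desired density in an unknown, time-varying flow. We consider $N$ noise-free first-order agents on the $n$-dimensional torus, a $C^1$ desired density with positive upper and lower bounds, and a bounded disturbance that is uniformly continuous in space. The critical speed is given by a max-flow min-cut formula, and can be arbitrarily smaller than the speed of the flow. Below it, every controller fails. Above it, a memoryless sampled feedback succeeds for large $N$ with any fixed sensing radius, given a common frame and clock. It brings non-interacting agents from every initial configuration to the optimal error $O(N^{-1/n})$, in a time independent of $N$, and keeps them there. For an unknown interaction kernel that is bounded and almost everywhere continuous, the threshold is exact for local stabilization, with a basin independent of $N$. Convergence is then global under an additional speed margin. We also show that deterministic sampled controllers without sensing cannot attain the threshold.

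## I. Introduction

In continuification control [1], [2], a feedback is designed for the density of a multiagent system and then converted into inputs for the agents. Maffettone, Porfiri and di Bernardo [3] asked whether this procedure tolerates a finite sensing radius, disturbances and an uncertain interaction kernel. For the density equation on a ring, they proved local or bounded convergence under a sufficiently large gain. Their inputs are unconstrained, and the error of the finite swarm is assessed by simulation.

Later work covers higher dimensions [4] and distributed density estimation [5]. The survey [6] reports high-gain error bounds for heterogeneous populations, and identifies guarantees at finite $N$ as the leading open challenge. Emerick, Chhatoi and Bamieh [7] study local controllers for a continuum of agents, and prove limitations of purely pointwise ones. The closest agent-level result is due to Kalise, Moschen and Pavliotis [8]. They stabilize noisy agents locally, over times exponential in $N$, by broadcasting moments of the swarm to a model-based controller. In their estimate, a disturbance leaves an error that does not vanish with $N$.

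Here we ask which disturbances can be rejected *completely* by noise-free agents of maximum speed $U$, and how much of that ability survives when they see only their neighbors and do not know the disturbance. The flow may be much faster than the agents, so that none of them can hold its position. Under the assumptions of Section III, we identify a critical speed $\Theta^*$ with the following properties.

1. If $U<\Theta^*$, the error reaches a positive level independent of $N$, even under a centralized controller that knows the disturbance in advance (Theorem 1).
2. If $U\ge\Theta^*+\delta$, the agents do not interact and $N$ is large, a feedback with sensing radius $\Delta\in(0,1]$ achieves a Wasserstein error of at most $C(U/\delta)^4\Delta^{-2}N^{-1/n}$. This holds for all $t\ge C/\delta$ and every initial configuration (Theorem 4). The order in $N$ and the order of the settling time are optimal.
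3. With unknown interactions, the same order of accuracy is attained whenever $U>\Theta^*$ and $N$ is large, from a neighborhood of the target that is independent of $N$. It is attained globally if the excess speed is more than twice the bound on the kernel (Theorem 5).

Thus an arbitrarily small fixed sensing radius gives the same threshold as full information. For deterministic sampled controllers, a zero radius does not (Theorem 3).

Several ideas are borrowed. The duality behind $\Theta^*$ is Strang's [9]. That local balancing can attain a cut bound is the principle of backpressure routing [10] and of adversarial load balancing on graphs [11]. Our macroscopic law is a weighted form of diffusion in transparent media [12], and its time discretization resembles the speed-limited transport steps of [13]. Assigning an entropy to particles by minimizing over nearby densities appears in [14], and balanced plans appear in [15]. The work here is to retain the exact threshold in a strong flow, with indivisible agents and a finite sensing radius.

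Section II collects the tools. Section III introduces the critical speed and the control law. Section IV treats limited sensing, and Section V treats disturbances and unknown interactions.

## II. Mathematical preliminaries

**Definition 1 (Domain and distances).** Let $\mathcal S=\mathbb R^n/\mathbb Z^n$, with geodesic distance $|x-y|$. For two probability measures on $\mathcal S$, the distances $W_1\le W_\infty$ are the minima of $\mathbb E|X-Y|$ and of $\operatorname{ess\,sup}|X-Y|$ over their couplings $(X,Y)$.

Desired densities will satisfy $0<m_0\le\nu\le m_1$. The letters $C,c$ denote positive constants depending only on $n,m_0,m_1$, and $\asymp$ denotes two-sided bounds with such constants. We set
$$q=2n,\qquad n'=\frac n{n-1}\in(1,\infty],\qquad \beta=\frac1{n(q-1)}.$$

**Definition 2 (Entropy and pressure).** Let $F(s)=(s-1)^q$ for $s\ge1/2$, continued by its tangent line for $s<1/2$. Let $P(s)=sF'(s)-F(s)$.

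The function $F$ is convex, $P$ is nondecreasing, and $P(1)=0$. For $s\ge0$,
$$F(s)\asymp|s-1|^q,\qquad |P(s)|\asymp|s-1|^{q-1}+|s-1|^q.\tag{1}$$

**Lemma 1 (Superposition principle [16, Thm. 8.2.1]).** Suppose that a weakly continuous curve of probability measures solves $\partial_t\nu+\nabla\cdot(\nu v)=0$ on a compact time interval, with $v$ bounded and Borel. Then there is a random Lipschitz curve $\gamma$ such that $\dot\gamma=v(\gamma,t)$ almost everywhere and $\gamma(t)$ has law $\nu_t$ for every $t$.

The Euclidean statement applies to $\mathcal S$ by embedding.

**Lemma 2 (Supply and demand [17]).** Consider finitely many sources with given supplies, each connected to some of finitely many sinks with given capacities. All supplies can be delivered if and only if the supply of every set of sources is at most the total capacity of the sinks connected to that set.

**Lemma 3 (Sobolev–Poincaré inequality [18, Ch. 3]).** Let $g$ have total variation $\mathrm{TV}_Q(g)$ in an open cube $Q$ of side $L$, and let $m$ be a median of $g$. For the normalized Lebesgue measure on $Q$,
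$$\|g-m\|_{n'}\le CL^{1-n}\,\mathrm{TV}_Q(g).$$

**Lemma 4 (Density error and displacement).** If $\nu$ and $h\nu$ are probability densities and $m_0\le\nu\le m_1$, then $W_\infty(h\nu,\nu)\le C\|h-1\|_q$.

*Proof.* We use the flow construction of [19]; see also [20]. Put $e=\|h-1\|_q$. Since $q>n$, the gradient of the periodic Green function belongs to $L^{q/(q-1)}$. Hence $(h-1)\nu=\nabla\cdot J$ with $\|J\|_\infty\le Ce$.

Mollify $\nu$, $h\nu$ and $J$ at scale $s$, obtaining $\sigma_0,\sigma_1$ and $J_s$. For $s$ a large constant multiple of $e$, we have $|\sigma_1-\sigma_0|\le Ce/s\le m_0/2$. The flow of $-J_s/((1-t)\sigma_0+t\sigma_1)$ then carries $\sigma_0$ to $\sigma_1$ and moves points by at most $Ce$. Each mollification costs at most $s$ in $W_\infty$. ∎

## III. Continuification control

### A. The model and its critical speed

We consider $N$ agents on $\mathcal S$ obeying
$$\dot x_i=\frac1N\sum_{j=1}^Nf(x_i-x_j)+d(x_i,t)+u_i,\qquad |u_i|\le U.\tag{2}$$
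Their empirical probability measure $\mu_t$ should follow a desired probability density $\nu_t=\nu(\cdot,t)$. We assume the following throughout.

- The density $\nu$ is $C^1$ in $(x,t)$, and $m_0\le\nu\le m_1$.
- The disturbance $d$ is bounded and right-continuous in $t$. It has a modulus of continuity in $x$ that does not depend on $t$.
- The kernel $f$ is bounded, Borel, and continuous at almost every point. This includes the Morse kernel of [3], which jumps at the origin.

All statements concern every absolutely continuous solution, so uniqueness is not needed. Setting $b=d+f*\nu_t$ and $\xi_i=(f*(\mu_t-\nu_t))(x_i)$, we rewrite (2) as
$$\dot x_i=b(x_i,t)+\xi_i(t)+u_i.\tag{3}$$
The field $b$ has the properties assumed of $d$, because translations are continuous in $L^1$.

**Definition 3 (Critical speed).** Let $\Theta^*=\sup_{t\ge0}\Theta(t)$, where
$$\Theta(t)=\sup\left\{\int_{\mathcal S}(\varphi\,\partial_t\nu-\nu\,b\cdot\nabla\varphi)\,dx:\ \varphi\in C^1(\mathcal S),\ \int_{\mathcal S}\nu|\nabla\varphi|\,dx\le1\right\}.\tag{4}$$

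By the coarea formula, as in [9], this is a cut ratio over smooth sets $A$ with outer normal $\mathbf n$:
$$\Theta(t)=\sup_A\frac{\int_A\partial_t\nu+\int_{\partial A}\nu\,b\cdot\mathbf n}{\int_{\partial A}\nu}.$$
For a uniform target and a divergence-free $b$, the critical speed is zero however large $b$ is. For a static target on the ring, $\Theta=\min_{J\in\mathbb R}\|b-J/\nu\|_\infty$.

**Lemma 5 (Consequences of the assumptions).**

(a) If $\Theta^*<\infty$, then on every compact time interval there is a random curve $\gamma$ such that $\gamma(t)$ has law $\nu_t$ and $|\dot\gamma-b(\gamma,t)|\le\Theta^*$ almost everywhere.

(b) For every $\eta>0$ there is $\epsilon>0$, independent of $t$, such that $W_1(\mu,\nu_t)\le\epsilon$ implies $\sup_x|f*(\mu-\nu_t)|\le\eta$.

*Proof.* (a) For space-time test functions $\varphi$, consider the functional
$$\nabla\varphi\mapsto\iint(\varphi\,\partial_t\nu-\nu\,b\cdot\nabla\varphi)\,dx\,dt.$$
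It is well defined because $\int\partial_t\nu\,dx=0$. By (4), its norm in $L^1(\nu\,dx\,dt)$ is at most $\Theta^*$. The Hahn–Banach theorem represents it by a Borel field $w$ with $|w|\le\Theta^*$. This means that $\partial_t\nu+\nabla\cdot(\nu(b+w))=0$, and Lemma 1 applies.

(b) Each component of $f$ is Riemann integrable. It therefore lies between Lipschitz functions $f^-\le f^+$ with $\int(f^+-f^-)$ arbitrarily small. The corresponding component of $f*(\mu-\nu_t)$ is at most $m_1\int(f^+-f^-)+\epsilon\max_\pm\operatorname{Lip}f^\pm$ in absolute value. ∎

**Theorem 1 (Failure below the critical speed).** If $\Theta(t_0)>U$, there are $\epsilon,s>0$, independent of $N$, with the following property. Every solution of (2), under any measurable inputs, satisfies $W_1(\mu_t,\nu_t)\ge\epsilon$ for some $t\in[t_0,t_0+s]$.

*Proof.* By (4) and right-continuity, there are $\varphi\in C^1$ and $\alpha,s>0$ such that
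$$\int\big(\varphi\,\partial_t\nu-\nu\,b\cdot\nabla\varphi-U\nu|\nabla\varphi|\big)\,dx\ge2\alpha\quad\text{on }[t_0,t_0+s].$$
Suppose that $W_1(\mu_t,\nu_t)<\epsilon$ throughout this interval. The functions $b(\cdot,t)\cdot\nabla\varphi+U|\nabla\varphi|$ are bounded and equicontinuous. For small $\epsilon$, (3) and Lemma 5(b) therefore give
$$\frac{d}{dt}\int\varphi\,d(\nu_t-\mu_t)\ge\alpha.$$
This integral can change by at most $2\epsilon\|\nabla\varphi\|_\infty$, which is less than $\alpha s$ for small $\epsilon$. ∎

For time-invariant data, the failure recurs in every time window of length $s$.

### B. The control law

A formal computation motivates the design; it is not used in the proofs. Let a density $h\nu$ move with velocity $b+u$, choose $u=-U\nabla h/|\nabla h|$, and let $w$ be the field constructed in Lemma 5. Then
$$\frac d{dt}\int F(h)\,\nu=\int\nu\,(u-w)\cdot\nabla P(h)\le-(U-\Theta^*)\int\nu|\nabla P(h)|.$$
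The unknown field $b$ has cancelled. We now build an agent-level law that preserves this inequality up to a small error.

Fix a sensing radius $\Delta\in(0,1]$ and a margin $\delta\in(0,U]$. Set
$$M=\left\lceil\frac{8\sqrt n\,U}{\delta}\right\rceil,\quad \Gamma=(2M+1)^n,\quad \frac1\lambda=\left\lfloor\Big(\frac{m_0N}{2\Gamma^2}\Big)^{1/n}\right\rfloor,\quad r=M\lambda,\quad \tau=\frac rU.\tag{5}$$
We take $N$ large enough that $\lambda$ is defined and
$$r\le\Delta/8,\qquad |b(x,t)-b(y,t)|\le\delta/2\ \text{ whenever }|x-y|\le3r.\tag{6}$$
Then $\lambda\le CM^2N^{-1/n}$.

Partition $\mathcal S$ into cubic cells of side $\lambda$, identified with their centers. Let $\mathcal R(a)$ be the set of cells $z$ with $|z-a|\le r$. It has at most $\Gamma$ elements and is connected through faces. For a set of cells $A$, let $A^+$ consist of $A$ and its face neighbors.

At a sampling time $t_k=k\tau$, write $\mu_a$ and $\nu_a$ for the actual and desired masses of cell $a$. For a function $g$ on cells, put
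$$\langle g\rangle=\sum_z\nu_zg_z,\qquad H(g)=\langle F(g)\rangle.$$
We also regard $g$ as a piecewise constant function on $\mathcal S$.

A *plan* is an array $\pi_{az}\ge0$, supported on $z\in\mathcal R(a)$, with row sums $\mu_a$. Its *load* is $h_z=\nu_z^{-1}\sum_a\pi_{az}$. The *balanced plan* is the minimizer of $\langle h^2\rangle$ of least Euclidean norm. Moving mass within a row shows that
$$\pi_{az}>0\ \Longrightarrow\ h_z=\min_{\mathcal R(a)}h.\tag{7}$$
Consequently, for any other admissible row $\pi'_{a\cdot}$ with the same sum and any nondecreasing function $p$,
$$\sum_z(\pi'_{az}-\pi_{az})\,p(h_z)\ge0.\tag{8}$$
In particular, the balanced plan minimizes $\langle\Phi(h)\rangle$ for every differentiable convex $\Phi$, as in [15].

To localize this construction, fix a maximal $\Delta/8$-separated set $\{o_j\}\subset\mathcal S$ and define
$$\psi_j(x)=\big(1-4|x-o_j|/\Delta\big)_+,\qquad \chi_j=\psi_j\Big/\Big(\sum_l\psi_l^q\Big)^{1/q}.$$
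Then $\sum_j\chi_j^q=1$ and $\operatorname{Lip}\chi_j\le C/\Delta$. The balls $B_j$ of center $o_j$ and radius $\Delta/2$ cover each point at most $C$ times.

At each sampling time, the controller performs three operations.

1. **Balance.** Compute the balanced plan $\pi^j$ for the masses $\mu_a\mathbf 1_{\{\chi_j(a)>0\}}$.
2. **Blend.** Set $\bar\pi_{az}=\sum_j\chi_j(a)^q\pi^j_{az}$.
3. **Round.** In each row, round the partial sums down to multiples of $1/N$ and take their increments $\hat\pi_{az}$. Assign $N\hat\pi_{az}$ agents of cell $a$ to $z$. These agents apply $u_i=(z-a)/\tau$ until the next sample.

In the last step, cells and agents are ordered lexicographically by position, and labels only break ties between coincident agents. Rounding preserves row sums, and $|\hat\pi_{az}-\bar\pi_{az}|<1/N$.

The inputs satisfy $|u_i|\le U$. An agent in cell $a$ needs only the plans with $\chi_j(a)>0$. These depend on the agents and on $\nu_{t_k}$ within distance $\Delta/2+r+\sqrt n\lambda\le\Delta$ of it. Agents know their own positions and share a clock and the design parameters. They need no memory, no messages, and no model of $d$ or $f$.

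## IV. Limited sensing capabilities

We compare the local construction with the balanced plan of the whole swarm. The cost of localization is of second order in $\kappa=r/\Delta$. This is essential, since the entropy gained in one period will be of first order in $r$.

**Theorem 2 (Cost of limited sensing).** Let $\pi$ be the balanced plan of the whole swarm, let $h$ be its load, and put $H=H(h)$. The load $\bar h$ of $\bar\pi$ satisfies
$$H(\bar h)\le H+C\big(\kappa^2H^{1-2/q}+\kappa^2H+\kappa^q\big).\tag{9}$$

*Proof.* The argument is a discrete Caccioppoli estimate. Let $h^j$ be the load of $\pi^j$, which is supported in $B_j$. Write $s^\flat=\max(s,1/2)$ and set
$$e=|h^\flat-1|,\qquad v_j=|(h^j)^\flat-h^\flat|,\qquad s_j=\kappa(h^j+h)\mathbf 1_{B_j},$$
$$p_j=|F'(h^j)-F'(h)|,\qquad D_j=p_j|h^j-h|,\qquad \Lambda(y)=e^{q-2}y^2+y^q.$$
Since $F'(s)=q(s^\flat-1)^{q-1}$, we have $p_j\asymp e^{q-2}v_j+v_j^{q-1}$ and $D_j\ge c\Lambda(v_j)$. For $\chi\in[0,1]$, $y\ge0$ and $\eta>0$, Young's inequality gives
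$$\chi^{q-1}p_j\,y\le\eta\,\chi^qD_j+C_\eta\Lambda(y).\tag{10}$$
Also, $\kappa v_j\le s_j$ on $B_j$, so $\kappa^{q-1}p_js_j\le C\Lambda(s_j)$.

Define $X_j$ and $R_j$ by
$$X_j(z)=\frac1{\nu_z}\sum_a\chi_j(a)^q(\pi^j_{az}-\pi_{az})=\chi_j(z)^q(h^j_z-h_z)+R_j(z).$$
Then $\sum_jX_j=\bar h-h$. Plans move mass by at most $r$, so the Lipschitz bound on $\chi_j$ gives
$$|R_j|\le C(\chi_j^{q-1}+\kappa^{q-1})\,s_j.$$

Rows of $\pi$ and $\pi^j$ have equal sums wherever $\chi_j(a)>0$. Applying (8) to each of the two plans yields
$$\langle F'(h^j)X_j\rangle\le0\le\langle F'(h)X_j\rangle.$$
Hence
$$\langle F'(h)X_j\rangle\le\langle(F'(h)-F'(h^j))X_j\rangle\le-\langle\chi_j^qD_j\rangle+\langle p_j|R_j|\rangle.$$
Using (10) with small $\eta$, we obtain
$$\langle F'(h)X_j\rangle+\tfrac12\langle\chi_j^qD_j\rangle\le C\langle\Lambda(s_j)\rangle,\tag{11}$$
where both terms on the left are nonnegative.

In each cell, consider the convex function $\mathcal B(s)=F(s)-F(h)-F'(h)(s-h)$. It satisfies $\mathcal B(h^j)\le D_j$. With $R=\sum_jR_j$, Taylor's formula and Young's inequality give
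$$\mathcal B(h^j+R)\le D_j+p_j|R|+C(e+v_j+|R|)^{q-2}R^2\le C\big(D_j+\Lambda(|R|)\big).$$
Now $\bar h=\sum_j\chi_j^q(h^j+R)$ is a convex combination, and $\Lambda(|R|)\le C\sum_j\Lambda(s_j)$ by bounded overlap. Together with (11), this shows that
$$H(\bar h)-H=\sum_j\langle F'(h)X_j\rangle+\langle\mathcal B(\bar h)\rangle\le C\sum_j\langle\Lambda(s_j)\rangle.$$

Finally, the rows of $\pi$ with $\chi_j(a)>0$ form a competitor for $\pi^j$ whose load is at most $h\mathbf 1_{B_j}$. Thus $\langle(h^j)^q\rangle\le\langle h^q\mathbf 1_{B_j}\rangle$, and
$$\sum_j\langle s_j^q\rangle\le C\kappa^q(1+H).$$
Since $\langle e^q\rangle\le CH$, Hölder's inequality and bounded overlap give
$$\sum_j\langle e^{q-2}s_j^2\rangle\le C\kappa^2H^{1-2/q}(1+H)^{2/q}.$$
These bounds prove (9). ∎

Some sensing is indispensable. Call a controller *$(\Delta,\tau)$-local* if, at each time $k\tau$, every agent reads the positions, labels and memories of the agents within distance $\Delta$, itself included. It then deterministically updates its memory and chooses a constant input for the next period. In the following statement, $\Delta$ and $\tau$ are not tied to (5).

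**Theorem 3 (Necessity of sensing).** Let $\nu=1$, $f=0$ and $0<\theta\le U$. Let $\Delta\ge0$ and $\tau>0$ satisfy $\Delta+4U\tau\le1/16$. For every $(\Delta,\tau)$-local controller, every $N$, every initial state and every $T$, there is a disturbance that is $4\theta$-Lipschitz in space, has $\Theta^*\le\theta/2$, and produces
$$\sup_{t\ge T}W_\infty(\mu_t,\nu)\ge\frac{c\,\theta\tau}{\Delta+4U\tau}.$$
In particular, for $\Delta=0$ the error is at least $c\theta/U$, whatever $N$ is.

*Proof.* Take $\alpha,\alpha'\in[0,3U]$ with $|\alpha-\alpha'|\le\theta$. Let $d$ vanish until a sampling time $t_{k_0}\ge T$. Afterwards, let it point along the first axis, with value $\alpha$ for $|x^1|\le1/8$, value $\alpha'$ for $|x^1-1/2|\le1/8$, and affine interpolation in between. Constant fields do not contribute to (4), so $\Theta^*\le\theta/2$.

Agents move at speed at most $4U$. Set $K=\lfloor1/(16(\Delta+4U\tau))\rfloor$ and $s=K\tau$. By induction on $l\le K$, the agents in the slab
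$$|x^1|\le1/8-l(\Delta+4U\tau)$$
at time $t_{k_0+l}$, together with their positions, memories and last moves, do not depend on $\alpha'$. Hence the signed fraction of agents crossing $\{x^1=0\}$ during these $K$ periods is a function $\Phi(\alpha)$ of $\alpha$ alone. Likewise, the fraction crossing $\{x^1=1/2\}$ is a function $\tilde\Phi(\alpha')$.

Suppose that the error after time $T$ is at most $\epsilon$ for all these disturbances. The mass of any slab is then within $2\epsilon$ of its width. Mass balance in $\{0\le x^1<1/2\}$ gives $|\Phi(\alpha)-\tilde\Phi(\alpha')|\le4\epsilon$, and therefore $|\Phi(\alpha)-\Phi(\alpha')|\le8\epsilon$.

For constant disturbances, the speed limit gives $\Phi(0)\le Us+2\epsilon$ and $\Phi(3U)\ge2Us-2\epsilon$. Consequently
$$Us\le4\epsilon+8\epsilon\lceil3U/\theta\rceil\le36\,\epsilon U/\theta.$$
The claim follows from $s\ge\tau/(32(\Delta+4U\tau))$. ∎

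## V. Structural perturbations

We return to the controller of Section III-B. We first reject disturbances, and then remove the knowledge of the interaction kernel from the hypotheses.

### A. Spatio-temporal perturbations of the velocity field

Consider (3) with arbitrary measurable individual perturbations $\xi_i$ such that
$$\Theta^*+|\xi_i(t)|\le U-\delta\qquad\text{for all }i.\tag{12}$$
For (2) with $f=0$, this is simply $U\ge\Theta^*+\delta$.

Let $h^{(k)}$ be the load of the balanced plan of the whole swarm at time $t_k$. No agent needs to compute it. Our Lyapunov function and its dissipation are
$$H_k=H(h^{(k)}),\qquad T_k=\mathrm{TV}_{\mathcal S}\big(P(h^{(k)})\big).$$

**Lemma 6 (Rounding costs no entropy).** At time $t_k$, let $\hat\mu$ be the empirical measure of the points $y_i=x_i(t_k)+\tau u_i$. There is a cellwise constant $g\ge0$ with $\langle g\rangle=1$ such that
$$H(g)\le H(\bar h),\qquad W_\infty(\hat\mu,g\nu_{t_k})\le2\sqrt n\,\lambda.$$

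*Proof.* An agent assigned to $z$ has $y_i$ in cell $z$. For a set of cells $A$, therefore,
$$\hat\mu(A)-\langle\bar h\mathbf 1_A\rangle=\sum_a\sum_{z\in A}(\hat\pi_{az}-\bar\pi_{az}).$$
The inner sum vanishes if $\mathcal R(a)$ is contained in $A$ or disjoint from it. Otherwise it is at most $\Gamma/N$, and the connected set $\mathcal R(a)$ contains a cell of $A^+\setminus A$. Each cell belongs to at most $\Gamma$ sets $\mathcal R(a)$, and $\Gamma^2/N\le m_0\lambda^n/2$ by (5). Thus
$$\hat\mu(A)\le\langle\bar h\mathbf 1_A\rangle+\tfrac12\langle\mathbf 1_{A^+\setminus A}\rangle\le\langle\max(\bar h,\tfrac12)\mathbf 1_{A^+}\rangle.$$

By Lemma 2, the mass of each cell can be distributed over that cell and its neighbors so that the resulting load satisfies $g\le\max(\bar h,1/2)$. This gives the distance bound.

Subtract from $F$ its affine branch. The resulting function $F_0$ is nondecreasing and vanishes on $[0,1/2]$, so $F_0(g)\le F_0(\bar h)$. Since $\langle g\rangle=\langle\bar h\rangle$, we conclude that $H(g)\le H(\bar h)$. ∎

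**Lemma 7 (Dissipation over one period).** If (12) holds on $[t_k,t_{k+1}]$ and $\bar h$ is the blended load at time $t_k$, then
$$H_{k+1}+\frac{m_0}{2n}\,\lambda\,T_{k+1}\le H(\bar h).\tag{13}$$

*Proof.* Take $g$ from Lemma 6 and $\gamma$ from Lemma 5(a). Reweight the law of $\gamma$ by $g(\gamma(t_k))$, so that $\gamma(t_k)$ has density $g\nu_{t_k}$. Couple this curve with a uniformly distributed index $I$ such that $|y_I-\gamma(t_k)|\le2\sqrt n\lambda\le r/4$.

Lifting to $\mathbb R^n$, consider
$$\zeta(t)=x_I(t)+(t_{k+1}-t)u_I-\gamma(t).$$
While $|\zeta|\le2r$, we have $|x_I-\gamma|\le3r$. Then (6) and (12) give
$$|\dot\zeta|\le\delta/2+|\xi_I|+\Theta^*\le U-\delta/2.$$
So $|\zeta|$ never reaches $2r$ during the period. By the choice of $M$,
$$|x_I(t_{k+1})-\gamma(t_{k+1})|\le2\sqrt n\lambda+r-\frac{\delta r}{2U}\le r-2\sqrt n\lambda.$$

Let $\pi'$ be the joint law of the cells containing $x_I(t_{k+1})$ and $\gamma(t_{k+1})$. It is a plan at time $t_{k+1}$ with one cell of range to spare:
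$$\pi'_{az}>0\ \Longrightarrow\ \{z\}^+\subset\mathcal R(a).$$
Its load is $g'_z=\mathbb E[g(\gamma(t_k))\mid\gamma(t_{k+1})\in\text{cell }z]$, where the expectation uses the original law of $\gamma$. Jensen's inequality gives $H(g')\le H(g)\le H(\bar h)$, each entropy being evaluated at its own sampling time.

We now use the spare cell. Write $h=h^{(k+1)}$ and $\tilde h_z=\min_{\{z\}^+}h$. By the support property of $\pi'$ and by (7),
$$\langle F'(\tilde h)g'\rangle=\sum_{a,z}\pi'_{az}F'(\tilde h_z)\ge\sum_a\mu_a\min_{\mathcal R(a)}F'(h)=\langle hF'(h)\rangle.$$
Convexity gives $F(g')\ge F'(\tilde h)g'-P(\tilde h)$. Hence
$$H(g')\ge H_{k+1}+\langle P(h)-P(\tilde h)\rangle.$$
The total variation $T_{k+1}$ is $\lambda^{n-1}$ times the sum of the absolute jumps of $P(h)$ across faces. Charge each jump to its higher cell. A cell has $2n$ faces and $\nu_z\ge m_0\lambda^n$, which proves (13). ∎

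**Lemma 8 (Coercivity of the dissipation).** Let $h\ge0$ be cellwise constant with $\langle h\rangle=1$. Put $H=H(h)$, $T=\mathrm{TV}_{\mathcal S}(P(h))$ and $\Psi(s)=s^{1-1/q}+s^{1+\beta}$. Then
$$\Psi(H)\le CT.\tag{14}$$
Moreover, for every $\sigma\in(0,1]$ and every positive $W\ge W_\infty(h\nu,\nu)$,
$$H^{1+\beta}\le C(\sigma^{-1}WT+\sigma).\tag{15}$$

*Proof.* We first work on a cube $Q$ of side $L$, with normalized Lebesgue measure. Put
$$V=L^{1-n}\mathrm{TV}_Q(P(h)),\qquad \alpha_\pm=\|(h-1)_\pm\nu\|_1.$$
Assume that $|\alpha_+-\alpha_-|\le\sigma$ for some $\sigma\in[0,1]$. Since $\alpha_-\le m_1$, both $\alpha_\pm$ are at most $C$.

Let $m$ be a median of $h$. By Lemma 3, $\|P(h)-P(m)\|_{n'}\le CV$. If $m\ge1$, then (1) gives
$$(1-h)_+^{q-1}\le C|P(h)-P(m)|,$$
so $\alpha_-^{q-1}\le CV$. Markov's inequality gives $m-1\le C\alpha_+\le C(\alpha_-+\sigma)$. If $m<1$, the same argument applies with the two signs exchanged. In both cases $m\le C$ and $|P(m)|\le C(V+\sigma)$. Therefore $\|P(h)\|_{n'}\le C(V+\sigma)$.

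Put $e=|h-1|$. Since $(q-1)n'\ge q$, we have $\|e\|_q^{q-1}\le\|e^{q-1}\|_{n'}$. Since $\|e\|_1\le C$, interpolation between $L^1$ and $L^{qn'}$ gives $\|e\|_q^{q(1+\beta)}\le C\|e^q\|_{n'}$. By (1),
$$\Psi\Big(L^{-n}\int_QF(h)\nu\,dx\Big)\le C(V+\sigma).\tag{16}$$
Taking the unit cube and $\sigma=0$ proves (14).

For (15), suppose that $W\le L$. Under an optimal coupling of $\nu$ and $h\nu$, only points within distance $W$ of $\partial Q$ can enter or leave $Q$. Hence $|\alpha_+-\alpha_-|\le C_0W/L$ for a constant $C_0\ge1$.

If $C_0W>\sigma$, then (15) follows from (14). Otherwise, tile $\mathcal S$ by cubes of side $L\in[C_0W/\sigma,\,2C_0W/\sigma]$. Averaging (16) over the cubes and applying Jensen's inequality to $s^{1+\beta}$ gives $H^{1+\beta}\le C(LT+\sigma)$. ∎

**Theorem 4 (Global finite-time convergence above the critical speed).** Apply the controller of Section III-B to (3). Assume that $N$ is large enough for (6), and that (12) holds for almost every $t$. Then, from every initial configuration,
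$$W_\infty(\mu_t,\nu_t)\le C\Big(\frac U\delta\Big)^4\frac{N^{-1/n}}{\Delta^2}\qquad\text{for all }t\ge\frac C\delta.\tag{17}$$
The constant $C$ depends only on $n,m_0,m_1$. In particular, it does not depend on the size of $b$.

*Proof.* Put $\varepsilon=\kappa^2/\lambda=M^2\lambda/\Delta^2$, so that $\lambda\le r\le\kappa\le\varepsilon$. By (5), it suffices to bound the error by $C\varepsilon$. We may assume that $\varepsilon\le1/A$ for a large constant $A\ge1$, since otherwise the diameter of $\mathcal S$ gives the bound.

*Invariance.* Theorem 2 and Lemma 7 give, with $c_1=m_0/2n$,
$$H_{k+1}+c_1\lambda T_{k+1}\le H_k+\lambda\mathcal E(H_k),\qquad \mathcal E(s)=C(\varepsilon s^{1-2/q}+\varepsilon s+\varepsilon^{q-1}).$$
By (14), there is $c_2>0$ with $c_1T_k\ge2c_2\Psi(H_k)$. Set $H_*=(A\varepsilon)^q$. For $s\ge H_*$ we have $\mathcal E(s)\le(3C/A)\Psi(s)$, and we fix $A$ so that this is at most $c_2\Psi(s)$.

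With $Y=\max(H_k,H_*)$, it follows that
$$H_{k+1}+2c_2\lambda\Psi(H_{k+1})\le Y+c_2\lambda\Psi(Y).$$
Since $\Psi$ is increasing,
$$H_{k+1}\le\max(H_k,H_*).\tag{18}$$

*Settling time.* Define $Z_k=H_k+c_2\lambda\Psi(H_k)$. Whenever $H_k\ge H_*$, the same inequalities give
$$Z_{k+1}+\tfrac12c_1\lambda T_{k+1}\le Z_k.\tag{19}$$
Every load is at most $1/(m_0\lambda^n)$, so $H_k\le C\lambda^{-n(q-1)}$ and $\lambda H_k^\beta\le C$. Also $H_*\ge\lambda^q$. Therefore $Z_k\asymp H_k$ whenever $H_k\ge H_*$.

Suppose that $H_0,\dots,H_K>H_*$. Call step $k$ *halving* if $Z_{k+1}<Z_k/2$. The preceding bounds allow at most $C\log(1/\lambda)$ halving steps. At any other step, (14) and (19) imply
$$\lambda\le C\,\frac{Z_k-Z_{k+1}}{\Psi(Z_k)}\le C\int_{Z_{k+1}}^{Z_k}\frac{ds}{\Psi(s)}.$$
Since $1/\Psi$ is integrable on $(0,\infty)$, we obtain $K\le C/\lambda$. As $\tau/\lambda=M/U\le C/\delta$, (18) shows that $H_k\le H_*$ for all $t_k\ge C/\delta$.

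*Error.* The balanced plan and Lemma 4 give, at every sample,
$$W_\infty(\mu_{t_k},h^{(k)}\nu_{t_k})\le2r,\qquad W_\infty(\mu_{t_k},\nu_{t_k})\le2r+CH_k^{1/q}.\tag{20}$$
After the settling time, the second bound is at most $C\varepsilon$.

Between samples, couple $x_I(t_k)$ optimally with the initial point of the curve $\gamma$ of Lemma 5(a), and put $s(t)=|x_I(t)-\gamma(t)|$. Applying (6) along a segment gives $|b(x,t)-b(y,t)|\le U(1+|x-y|/r)$. Hence $\dot s\le3U+Us/r$. Over a period of length $r/U$, Grönwall's inequality gives $s(t)\le3(s(t_k)+3r)\le C\varepsilon$. ∎

*Sharpness.* The balls of radius $W_\infty(\mu_t,\nu_t)$ around the agents must cover $\mathcal S$. Every configuration therefore has error at least $cN^{-1/n}$.

For the settling time, take $\nu=1$, $b=0$ and $\xi_i=-(1-\delta/U)u_i$. Condition (12) holds and the agents move at speed at most $\delta$. A swarm started at one point then has error at least $1/2-\delta t$.

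### B. Unknown interaction kernel

We now apply the same controller to (2). The difficulty is that (12) is guaranteed only near the target, while a configuration close to the target in $W_\infty$ may have very large entropy. We show that this entropy is dissipated before the swarm can drift away.

**Theorem 5 (Exact threshold with unknown interactions).** Let $U>\Theta^*$, and apply the controller of Section III-B to (2) with any fixed $\Delta\in(0,1]$.

(a) Suppose that $\delta\le(U-\Theta^*)/2$. For every $\epsilon_1>0$ there are $\epsilon_0>0$ and $N_0$ with the following property. If $N\ge N_0$ and $W_\infty(\mu_0,\nu_0)\le\epsilon_0$, then $W_\infty(\mu_t,\nu_t)\le\epsilon_1$ for all $t\ge0$, and (17) holds.

(b) If $U\ge\Theta^*+2\sup|f|+\delta$ and (6) holds, then (17) holds from every initial configuration.

*Proof.* Part (b) follows from Theorem 4, because $|\xi_i|\le2\sup|f|$.

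For (a), write $E(t)=W_\infty(\mu_t,\nu_t)$. By Lemma 5(b), we may decrease $\epsilon_1$ so that $E(t)\le\epsilon_1$ implies (12). By Theorem 4, it then suffices to show that $E\le\epsilon_1$ at all times.

By (2) and Lemma 5(a), $E$ is Lipschitz with constant $V=2(U+\sup|f|+\sup|d|)$. Using (20), fix $\bar H>0$ such that, for all large $N$,
$$H_k\le\bar H\ \Longrightarrow\ E(t_k)\le\epsilon_1/2.$$
For large $N$ we also have (6), $\varepsilon\le1/A$, $H_*\le\bar H$ and $V\tau\le\epsilon_1/2$. If $H_k\le\bar H$, then $E\le\epsilon_1$ during the next period, and (18) gives $H_{k+1}\le\bar H$. By induction, $E\le\epsilon_1$ from $t_k$ onward.

Take $\epsilon_0\le\epsilon_1/4$ and $t'=\epsilon_1/(4V)$, so that $E\le\epsilon_1/2$ on $[0,t']$. It remains to find a sample $t_k\le t'$ with $H_k\le\bar H$. Suppose that there is none.

For large $N$ we have $2r\le\epsilon_0$, so (20) allows the choice $W=2\epsilon_0+Vt_k$ in (15). Fix $\sigma$ so that the term $C\sigma$ there is at most $\bar H^{1+\beta}/2$. Then
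$$T_k\ge\frac{c\,\sigma H_k^{1+\beta}}{2\epsilon_0+Vt_k}\qquad\text{for }t_k\le t'.$$
Insert this in (19), and separate the halving steps as in the proof of Theorem 4. We obtain
$$\sum_{0<t_k\le t'}\frac{\lambda}{2\epsilon_0+Vt_k}\le\frac C\sigma\int_{\bar H}^\infty\frac{ds}{s^{1+\beta}}+\frac{C\lambda\log(1/\lambda)}{\epsilon_0}.$$
As $N\to\infty$, the last term vanishes. Since $\lambda=U\tau/M$, the left side tends to
$$\frac U{MV}\log\Big(1+\frac{Vt'}{2\epsilon_0}\Big).$$
The integral term does not depend on $\epsilon_0$. Choosing first $\epsilon_0$ small and then $N_0$ large gives a contradiction. ∎

*Sharpness.* Part (a) cannot be made global. On the ring, take $\nu=1$, $d=0$ and $f(x)=-\alpha\sin2\pi x$, so that $\Theta^*=0$. If the swarm spans an arc of length $D\le1/2$, then $\dot D\le2U-\alpha\sin2\pi D$ under any inputs. For $\alpha>2U$, a swarm that starts in an arc of length $1/4$ therefore never spreads beyond that length.

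## VI. Conclusions

For large noise-free swarms on the torus with a positive desired density, the cut ratio (4) separates the disturbances that can be rejected from those that cannot. Any fixed positive sensing radius attains this threshold, globally for non-interacting agents and locally under unknown interactions. Above the threshold, the residual error has the order of the spacing between agents, without high gain or the integral action explored in [3].

We have not treated the critical case $U=\Theta^*$, Brownian noise or measurement errors. The constants have not been optimized, and the sampling period shrinks as $N^{-1/n}$. At this sampling rate, the best dependence of the error on the sensing radius also remains open: Theorem 4 gives $\Delta^{-2}$, while Theorem 3 forces at least $\Delta^{-1}$.
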